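# Optimal Inapproximability of Mutual-Information Fairness Tradeoffs, Assuming NP ⊄ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

Benger and Ligett replaced the criteria of separation and sufficiency by quantitative deviations, showed that the best combinations lie on a convex curve, and asked whether the corresponding predictors can be computed efficiently. We answer this question for deviations measured by mutual information, in the worst case over finite alphabets. Suppose that the protected attribute $A$, with alphabet $\mathcal A$, need not be part of the data. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no quasi-polynomial-time algorithm, even given the entire distribution, can distinguish two situations. In one, some fully separated predictor deviates from sufficiency by at most $\varepsilon\log|\mathcal A|$. In the other, every predictor deviates by at least $(\frac12-\varepsilon)\log|\mathcal A|$. The constant $\frac12$ is optimal, and it is matched by either discarding the data or releasing it unchanged. When the data determines $A$, in contrast, a convex program approximates the least sum of the two deviations within a factor of two, up to an arbitrarily small additive error. Even then, under the same assumption, the fully separated endpoint of the curve and the tradeoff with performance are inapproximable over essentially their entire range.

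**2012 ACM Subject Classification** Theory of computation → Machine learning theory; Theory of computation → Problems, reductions and completeness; Mathematics of computing → Information theory

**Keywords and phrases** Algorithmic fairness, separation, sufficiency, intrinsic information, hardness of approximation

## 1 Introduction

An institution that wants to use a fair predictor must first learn which kinds of fairness its data can support. Some combinations of requirements are statistically impossible. Others may be possible, yet out of reach of any efficient procedure. Both obstacles limit what a regulator can demand and what an auditor can verify.

The best-known statistical obstacle concerns two criteria. *Separation* asks that a prediction reveal nothing about a protected attribute once the true label is known. *Sufficiency* asks that the attribute reveal nothing about the label once the prediction is known. Chouldechova [6] and Kleinberg, Mullainathan, and Raghavan [13] showed that the two can rarely hold together.

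Benger and Ligett [1] measured how far a predictor is from each criterion, and studied the curve of optimal combinations. For mutual information, they placed this curve between two explicit bounds. The upper bound comes from randomizing between discarding the data and releasing it. The lower bound shows that sufficiency can be unattainable when the attribute is missing from the data. They left open the efficient computation of optimal predictors, and pointed to the three-way tradeoff with performance as a further direction.

We show that, under a standard complexity assumption, no efficient algorithm can tell whether the curve follows their lower bound or their upper bound.

### 1.1 Our contribution

All our results concern deviations measured by mutual information. The hardness results assume $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, rule out quasi-polynomial time, and use label and attribute alphabets that grow with the input.

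- **The exact threshold for sufficiency.** The better of the constant and identity predictors is within $\frac12\log|\mathcal A|$ of the least deviation from sufficiency (Proposition 10). No efficient algorithm achieves a smaller constant, even when a fully separated and nearly sufficient predictor exists (Theorem 11 and Corollary 12).
- **A computational cost of unawareness.** In general, the least sum of the two deviations cannot be approximated within any constant factor (Corollary 12). If the data determines the attribute, a factor of two is achievable in polynomial time, up to a small additive error (Theorem 13).
- **Limits that remain with awareness.** Even if the data determines the attribute, there is no nontrivial approximation of the least deviation from sufficiency under full separation (Theorem 14). The same holds for the best performance of nearly fair predictors (Theorem 15).

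All the hardness results come from one reduction (Lemma 4). In it, the data is a verifier's view of a zero-knowledge proof, and the fair predictor outputs the whole proof.

### 1.2 Related Work

Efficient post-processing is known for binary decisions with access to the attribute, both under separation [11] and under sufficiency [2]. Xu [19] studies the shape of the separation-utility frontier for mutual information. Woodworth et al. [18] prove hardness of learning separated predictors relative to a hypothesis class. Our setting has no hypothesis class and no sampling error.

The least deviation from sufficiency coincides with the *intrinsic information* of Maurer and Wolf [14], a basic quantity in secret-key agreement (see also [15]). Our threshold therefore applies to that quantity as well.

Closest to our work are the results of Bruno and Vaccaro. They prove NP-hardness of the information bottleneck and the privacy funnel [4], and of Wyner's common information [5], for inverse-polynomial additive error. When the data is the attribute itself, minimizing the sum of the two deviations is equivalent to their bottleneck Lagrangian with multiplier $\frac12$. That sum is therefore NP-hard to minimize exactly. We use a stronger assumption than theirs, and obtain gaps of order $\log|\mathcal A|$ with optimal constants.

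The reduction builds on several known ideas. It combines the coloring protocol of Goldreich, Micali, and Wigderson [9] with a Merkle tree, as in Kilian's arguments [12], using Shamir's secret sharing [17] in place of hashing. Constant-depth trees that are binding up to a list appear in the work of Bitansky, Kalai, and Paneth [3]. Feige and Kilian [8] used zero knowledge to cover an instance by solutions, and our use of extractors follows Zuckerman [21].

## 2 Preliminaries

We work in the model of [1]. The data $X$, the label $Y$ and the protected attribute $A$ are finite random variables with an arbitrary joint distribution. A *predictor* is a finite random variable $R$ specified by a conditional distribution $P(R|X)$, so that $(A,Y)\to X\to R$ is a Markov chain.

### 2.1 The Separation-Sufficiency Curve

▶ **Definition 1** (Deviations [1])**.** *The deviations of $R$ from independence, separation and sufficiency are*
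$$\Delta_{\rm ind}(R)=I(A;R),\qquad \Delta_{\rm sep}(R)=I(A;R|Y),\qquad \Delta_{\rm suff}(R)=I(A;Y|R).$$
*The performance of $R$ is $I(R;Y)$. We write*
$$\Phi(\xi)=\inf\{\Delta_{\rm suff}(R):\Delta_{\rm sep}(R)=\xi\},\qquad \Delta^*_{\rm suff}=\inf_R\Delta_{\rm suff}(R).$$

Expanding $I(A;R,Y)$ in two ways gives
$$\Delta_{\rm suff}(R)=\Delta_{\rm sep}(R)+I(A;Y)-I(A;R).\tag{1}$$

▶ **Proposition 2** ([1, Sections 4.1 and 4.3])**.** *The function $\Phi$ is convex, has domain $[0,I(A;X|Y)]$, and is attained as a minimum. It satisfies $\underline\Phi\le\Phi\le\overline\Phi$, where*
$$\underline\Phi(\xi)=\max\{0,\ \xi+I(A;Y)-I(A;X)\}$$
*and $\overline\Phi$ is the segment joining $(0,I(A;Y))$ to $(I(A;X|Y),I(A;Y|X))$.*

The endpoints of this segment belong to the constant predictor and to the identity predictor $R=X$.

### 2.2 Notation and Computational Model

Logarithms are in base 2, script letters denote alphabets, and $[k]=\{1,\dots,k\}$. An input distribution is a complete table of rational probabilities, and $N$ denotes its length in bits. Output predictors are also tables.

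Algorithms are deterministic, and *quasi-polynomial time* means $2^{(\log N)^{O(1)}}$. We write $\mathsf{SUBEXP}=\bigcap_{c>0}\mathsf{DTIME}(2^{n^c})$. The assumption $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$ is implied by the Exponential Time Hypothesis.

## 3 Constructing Hard Distributions

Our hardness results rest on a single question: can one learn about a variable $G$ without learning just as much about another variable $Z$?

▶ **Definition 3** (The entropy gap problem)**.** *Fix $0<\delta<\frac14$. An instance of $\mathrm{Gap}_\delta$ consists of the joint distribution of $U$ and $G$, and a function $Z=Z(U)$ that is uniformly distributed on $\{0,1\}^L$, such that*
$$L\ge\max\{1/\delta,\ (\log N)^{1-\delta}\},\qquad \log|\mathcal G|\le(1+\delta)L,\tag{2}$$
$$H(G)\ge(1-\delta)L,\qquad H(G|U)\le\delta L,\qquad I(Z;G)\le\delta L.\tag{3}$$
*With $R$ ranging over finite variables for which $G\to U\to R$ is Markov, the task is to distinguish:*

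- ***Yes:*** *some $R$ is independent of $Z$ and has $H(G|R)\le\delta L$.*
- ***No:*** *every $R$ has $H(G|R)\ge H(Z|R)-\delta L$.*

▶ **Lemma 4** (Main reduction)**.** *Fix $0<\delta<\frac14$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no quasi-polynomial-time algorithm solves $\mathrm{Gap}_\delta$.*

The rest of this section proves the lemma.

### 3.1 Colorings, Extractors and Expanders

We use the following published results.

▶ **Proposition 5** ([16])**.** *For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from* far *graphs, in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

By duplicating some edges and halving $\gamma$, we may assume that the number of edges is a power of two. Let $n$ be the larger of the numbers of vertices and edges.

▶ **Proposition 6** ([10, Theorems 1.5 and 3.5])**.**

1. *For all integers $L\ge2\lambda$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^L\times[D]\to\{0,1\}^\lambda$, with $D=L^{O(1)}$, that has the following property. If $z$ is uniform on a set of size at least $2^{2\lambda}$, and $d$ is independent and uniform, then $\mathrm{Ext}(z,d)$ is within total variation $\frac14$ of uniform.*
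2. *Fix $\eta>0$. For all integers $M\ge2^L$ there is a map $\Gamma:[M]\times[D']\to\mathcal G$, computable in time $(\log M)^{O(1)}$, with $D'=(\log M)^{O(1)}$ and $|\mathcal G|\le D'^2\,2^{(1+\eta)L}$, such that*
$$|\Gamma(S\times[D'])|\ge(1-\eta)D'|S|\quad\text{whenever }|S|\le2^L.$$

### 3.2 A Proof System That Uses Few Symbols

We construct a proof system whose symbols are polynomials. For a colorable graph, a proof answers every query using only $n^{O(1)}$ different symbols. For a far graph, even $2^{\log^2n}$ symbols will not suffice.

Fix an integer $m\ge3$. Asymptotic notation refers to $n\to\infty$ and may hide constants that depend on $m,\gamma,\delta$. Set
$$h=\lceil\log^2n\rceil,\qquad k=3h,\qquad T=k^{m+1},\qquad b=\lceil(Tn)^{1/(m-1)}\rceil.$$
Choose a prime field $\mathbb F$ of size $O(b+k)$ that contains $[b]$ and a disjoint set $\Omega$, where $|\Omega|\ge64(b+k)$ is a power of two. A *symbol* is a polynomial over $\mathbb F$ of degree less than $b+k$.

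**The tree.** The leaves, at level 0, are the pairs $(\tau,v)$ with $\tau\in[T]$ and $v$ a vertex. Each node at level 1 has exactly one child. Each node at levels $2,\dots,m$ has at most $b$ children. Since $b^{m-1}\ge Tn$, we can arrange for a single root at level $m$.

**Honest proofs.** Given a proper coloring, we assign to each node $w$ at level $j$ a function $f_w:\Omega^j\to\mathbb F$. For each $\tau$, permute the colors $\{0,1,2\}$ uniformly and independently, and let $f_{(\tau,v)}$ be the resulting color of $v$.

Now let $w$ be at level $j\ge1$, with children $w^1,w^2,\dots$. For each $s\in\Omega^{j-1}$, independently draw a uniform symbol $p_{w,s}$ subject to
$$p_{w,s}(c)=f_{w^c}(s)\quad\text{for each child }w^c,\tag{4}$$
and define $f_w(s,s')=p_{w,s}(s')$. The *honest proof* consists of all the colors and symbols. It contains at most $mTn|\Omega|^{m-1}=n^{O(1)}$ symbols.

**Queries and views.** A *query* consists of edges $e_1,\dots,e_T$ and points $s_{j,i}\in\Omega$, for $j\in[m]$ and $i\in[k]$. We identify queries with strings in $\{0,1\}^\lambda$, where $h\le\lambda\le(\log n)^{O(1)}$. Put $\Lambda_j=\prod_{l\le j}\{s_{l,1},\dots,s_{l,k}\}$.

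The leaves $(\tau,v)$ with $v\in e_\tau$, and all their ancestors, are *opened*. A *view* assigns a color to each opened leaf. It also assigns a symbol $p_{w,s}$ to each opened node $w$ at level $j\ge1$ and each $s\in\Lambda_{j-1}$. As above, these symbols define $f_w$ on $\Lambda_j$.

A view is *valid* if the two opened leaves of each $\tau$ have different colors and (4) holds for all opened children. By interpolation, every query has valid views, whether or not the graph is colorable.

**Samples.** To *sample* from a view, choose uniformly $\tau\in[T]$, $v\in e_\tau$, $j\in[m]$ and $i_1,\dots,i_{j-1}\in[k]$. Output $p_{w,s}$, where $w$ is the ancestor of $(\tau,v)$ at level $j$ and $s=(s_{1,i_1},\dots,s_{j-1,i_{j-1}})$.

The first lemma lets us write down the distribution of a view without knowing a coloring.

▶ **Lemma 7** (Zero knowledge)**.** *If the graph is 3-colorable, then for every query, the view of an honest proof is uniform among the valid views.*

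The proof, given in Appendix A, uses the fact that a symbol constrained on $[b]$ is still uniform on any $k$ points of $\Omega$. The second lemma shows that a small set of symbols acts as a commitment.

▶ **Lemma 8** (Soundness)**.** *Let the graph be far, let $n$ be large, and put $\rho=\gamma/(4m3^{m-1})$. Let $S$ be any set of at most $2^h$ symbols. For at least three quarters of the queries, a sample from any valid view lies outside $S$ with probability at least $\rho$.*

**Proof.** Draw a uniform query. Let $E_1$ be the event that, for each $j$, any two distinct symbols of $S$ agree at $s_{j,i}$ for fewer than $h=k/3$ indices $i$. Distinct symbols agree at a uniform point of $\Omega$ with probability at most $1/64$. Hence
$$\Pr[\neg E_1]\le m\,2^{2h}\binom kh64^{-h}\le m2^{-h}.$$

For each function $\varphi:[k]^m\to\mathbb F$ we define a *guess* $\hat f_w:[k]^j\to\mathbb F$ for every node $w$ at level $j$, working down from the root. The guess at the root is $\varphi$. Given $\hat f_w$ and $\iota\in[k]^{j-1}$, look for $p\in S$ such that
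$$p(s_{j,i})=\hat f_w(\iota,i)\quad\text{for more than }2k/3\text{ indices }i.$$
If there is exactly one such $p$, set $\hat f_{w^c}(\iota)=p(c)$ for each child. Otherwise set these values to 0. On $E_1$ there is never more than one such $p$.

The guesses at the leaves define $T$ colorings $\chi^\varphi_1,\dots,\chi^\varphi_T$, where values outside $\{0,1,2\}$ are read as 0. These colorings depend on $S$, $\varphi$ and the points $s_{j,i}$, but not on the queried edges. Let $E_2$ be the event that, for every $\varphi$, the edge $e_\tau$ is monochromatic under $\chi^\varphi_\tau$ for at least $\gamma T/2$ indices $\tau$. Hoeffding's inequality and a union bound give
$$\Pr[\neg E_2]\le|\mathbb F|^{k^m}e^{-\gamma^2T/2}=o(1),$$
because $T=k\cdot k^m$ and $\log|\mathbb F|=o(k)$. Thus $E_1\cap E_2$ has probability at least $\frac34$.

Fix a query in $E_1\cap E_2$ and a valid view. Take $\varphi(i_1,\dots,i_m)=f_{\rm root}(s_{1,i_1},\dots,s_{m,i_m})$. Choose $\tau$, $v\in e_\tau$ and $i_1,\dots,i_m$ uniformly, and let $w_j$ be the ancestor of $(\tau,v)$ at level $j$. Define
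$$\alpha_j=\Pr\big[\hat f_{w_j}(i_1,\dots,i_j)\ne f_{w_j}(s_{1,i_1},\dots,s_{j,i_j})\big],$$
and let $\beta_j$ be the probability that a sample taken at level $j$ is outside $S$.

By the choice of $\varphi$, $\alpha_m=0$. Every monochromatic queried edge has an endpoint whose guess differs from its color in the view, so $E_2$ gives $\alpha_0\ge\gamma/4$.

Now fix $\tau,v,i_1,\dots,i_{j-1}$. Suppose that the corresponding symbol at level $j$ is in $S$, and that the guess at $w_j$ is wrong for fewer than $k/3$ values of $i_j$. Then this symbol is the one selected, and by (4) the guess at $w_{j-1}$ is correct. Markov's inequality therefore gives $\alpha_{j-1}\le\beta_j+3\alpha_j$. Consequently,
$$\frac\gamma4\le\alpha_0\le3^{m-1}\sum_{j=1}^m\beta_j=m3^{m-1}\Pr[\text{sample}\notin S].\qquad◀$$

### 3.3 Amplifying the Gap

Lemma 8 gives only a small constant $\rho$, whereas Definition 3 requires $G$ to account for nearly every bit of $Z$. We close this gap by correlating many queries, taking many samples, and compressing the result.

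Fix a rational $\eta\in(0,\delta/6]$, and put $L=\lambda^2$ and $t=\lceil4L/(\rho h)\rceil$. Define:

- $Z$ is uniform on $\{0,1\}^L$.
- $U=(Z,V_1,\dots,V_D)$. Given $Z$, the $V_d$ are independent, and $V_d$ is a uniform valid view for the query $\mathrm{Ext}(Z,d)$.
- A *sample from $U$* is a sample from $V_d$ for a uniform $d$, and $W$ is a sequence of $t$ independent samples from $U$.
- $G=\Gamma(W,d')$ for an independent uniform $d'\in[D']$.

The number of sequences of $t$ symbols is $M=|\mathbb F|^{(b+k)t}\ge2^L$. Hence $D'=n^{O(1)}$, and $\log|\mathcal G|\le(1+2\eta)L$ for large $n$.

▶ **Lemma 9.** *For large $n$, the following hold.*

1. *If the graph is 3-colorable, there is an $R$, with $G\to U\to R$ Markov, that is independent of $Z$ and has $H(G|R)\le\eta L$.*
2. *If the graph is far, then $H(Z)\le H(G)+4\eta L$ under every distribution on the support of $U$, with $P(G|U)$ unchanged.*

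**Proof.** For the first claim, let $R$ consist of $D$ independent honest proofs, drawn independently of $Z$. Let $V_d$ be the view of the $d$th proof on the query $\mathrm{Ext}(Z,d)$. By Lemma 7, $U$ has the prescribed distribution. We draw $G$ from $U$ with fresh randomness, so the Markov condition holds. Given $R$, each sample has $n^{O(1)}$ possible values. Therefore
$$H(G|R)\le O(t\log n)+\log D'=o(L).$$

We prove the second claim in four steps. The first three show that a small set of outputs can be likely for only few values of $Z$.

*Step 1: single samples.* For each set $S$ of at most $2^h$ symbols, there is a set $B_1(S)$ of size at most $2^{2\lambda}$ such that
$$Z(u)\notin B_1(S)\ \Longrightarrow\ \Pr[\text{sample}\notin S\mid u]\ge\rho/2.\tag{5}$$
Indeed, let $B_1(S)$ contain each $z$ for which more than half of the queries $\mathrm{Ext}(z,d)$ are exceptions to Lemma 8. At most a quarter of all queries are exceptions, so Proposition 6(1) bounds the size of $B_1(S)$.

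*Step 2: sequences.* For each set $S$ of at most $2^L$ sequences, there is a set $B_2(S)$ of size at most $t|S|2^{2\lambda}$ such that
$$Z(u)\notin B_2(S)\ \Longrightarrow\ \Pr[W\in S\mid u]\le\eta.\tag{6}$$
For a prefix $\pi$, let $\nu(\pi)$ count its extensions in $S$, and put
$$S_\pi=\{p:\nu(\pi p)>2^{-h}\nu(\pi)\}.$$
Then $|S_\pi|\le2^h$, and $S_\pi$ is empty if $\nu(\pi)=0$. Say that a sequence *exits* at position $i$ if its $i$th symbol is outside $S_\pi$, where $\pi$ consists of the preceding symbols. Along a member of $S$, the count $\nu$ decreases from $|S|$ to 1, and each exit divides it by at least $2^h$. So a member of $S$ exits at most $L/h$ times.

Let $B_2(S)$ be the union of $B_1(S_\pi)$ over the at most $t|S|$ proper prefixes of members of $S$. If $Z(u)\notin B_2(S)$, then by (5), $W$ exits at each position with probability at least $\rho/2$, whatever the preceding symbols. The number of exits thus stochastically dominates a binomial variable with mean $t\rho/2\ge2L/h$. By the Chernoff bound, it is at most $L/h$ with probability at most $e^{-L/(4h)}\le\eta$.

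*Step 3: compression.* Put $\beta=\log(t2^{2\lambda}/\eta)=o(L)$. For each $S\subseteq\mathcal G$ with $|S|<\eta2^L$, there is a set $B_3(S)$ of size at most $2^\beta|S|$ such that
$$Z(u)\notin B_3(S)\ \Longrightarrow\ \Pr[G\in S\mid u]\le3\eta.\tag{7}$$
Let $S^*$ contain the sequences that $\Gamma$ maps into $S$ for at least a $2\eta$ fraction of the values $d'$. Take $S_0\subseteq S^*$ of size $\min\{|S^*|,2^L\}$. By Proposition 6(2),
$$(1-\eta)D'|S_0|\le|\Gamma(S_0\times[D'])|\le|S|+(1-2\eta)D'|S_0|.$$
Hence $|S_0|\le|S|/\eta<2^L$, which forces $S_0=S^*$. Set $B_3(S)=B_2(S^*)$. Then (7) follows from (6) and from $\Pr[G\in S|u]\le\Pr[W\in S^*|u]+2\eta$.

*Step 4: entropy.* Fix any distribution on the support of $U$. Let $L'$ be the largest integer with $2^{L'}<\eta2^L$. For $\ell\in[L']$, put
$$S_\ell=\{g:\Pr[G=g]\ge2^{-\ell}\},$$
so that $|S_\ell|\le2^\ell$. Let $J$ be the least $\ell$ with $Z\in B_3(S_\ell)$, and let $J=L'+1$ if there is none.

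Given $J=\ell$, the variable $Z$ takes at most $2^{\ell+\beta}$ values. This includes $\ell=L'+1$, since $L'+1+\beta\ge L$. Thus
$$H(Z)\le\mathbb EJ+\beta+\log(L+1).$$
On the other hand, $g\notin S_\ell$ means that $\log(1/\Pr[G=g])>\ell$. So (7) gives
$$H(G)\ge\sum_{\ell=1}^{L'}\Pr[G\notin S_\ell]\ge(1-3\eta)\sum_{\ell=1}^{L'}\Pr[J>\ell]=(1-3\eta)(\mathbb EJ-1).$$
Together, these yield $H(Z)\le H(G)+3\eta L+o(L)$. ◀

**Proof of Lemma 4.** Lemma 9(1) gives the Yes condition for colorable graphs. Applying Lemma 9(2) to each distribution $P(U|r)$, and averaging over $r$, gives the No condition for far graphs.

A view contains at most $2Tmk^{m-1}$ symbols, so a value of $U$ is described by $n^{1/(m-1)}(\log n)^{O(1)}$ bits. Given $U$, there are $2^{(\log n)^{O(1)}}$ equally likely outcomes of the randomness that generates $G$. By enumeration, the table $P(U,G)$ can therefore be written in time $2^{n^{2/m}}$ for large $n$.

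Appendix B enforces (2) and (3), which increases the time to $2^{O(n^{4/(\delta m)})}$. An algorithm for $\mathrm{Gap}_\delta$ with running time $2^{(\log N)^c}$ would then solve the problem of Proposition 5 in time $2^{O(n^{4c/(\delta m)})}$. Since $m$ is arbitrary, this implies $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. ◀

## 4 Main Results

We now return to the question that motivates this work:

*Given complete knowledge of $X$, $Y$ and $A$, how much of the achievable fairness can an efficient algorithm attain?*

Each hardness proof below starts from $\mathrm{Gap}_\delta$, with $\delta$ sufficiently small in terms of $\varepsilon$, and increases the input length only polynomially. By (2), the hardness theorems therefore hold even for inputs with $\log|\mathcal A|\ge(\log N)^{1-\varepsilon}$.

### 4.1 Without the Protected Attribute, Trivial Predictors Are Optimal in the Worst Case

We begin with a guarantee that requires no optimization.

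▶ **Proposition 10.** *The better of the constant and identity predictors satisfies*
$$\Delta_{\rm suff}\le\tfrac12\Delta^*_{\rm suff}+\tfrac12H(A)\le\Delta^*_{\rm suff}+\tfrac12\log|\mathcal A|.$$

**Proof.** By the chain rule and Proposition 2,
$$I(A;Y)+I(A;Y|X)=\big(I(A;Y)-I(A;X)\big)+I(A;X,Y)\le\Delta^*_{\rm suff}+H(A).$$
The two terms on the left are the deviations of the two predictors. ◀

Our main theorem matches this guarantee.

▶ **Theorem 11** (Inapproximability of the separation-sufficiency curve)**.** *Fix $0<\varepsilon<\frac14$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no quasi-polynomial-time algorithm, given $P(X,Y,A)$, distinguishes the following cases.*

- ***Yes:*** *some predictor has $\Delta_{\rm sep}=0$ and $\Delta_{\rm suff}\le\varepsilon\log|\mathcal A|$. Moreover, $\Phi\le\underline\Phi+\varepsilon\log|\mathcal A|$ on the whole domain.*
- ***No:*** *every predictor has $\Delta_{\rm suff}\ge(\frac12-\varepsilon)\log|\mathcal A|$. Moreover, $\Phi\ge\overline\Phi-\varepsilon\log|\mathcal A|$ on the whole domain.*

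**Proof.** Given an instance of $\mathrm{Gap}_\delta$, let $X=U$. Independently draw a fair bit $C$ and a uniform $K\in\{0,1\}^L$, and set
$$(A,Y)=\begin{cases}\big((0,G),\,(0,G)\big)&\text{if }C=0,\\ \big((1,K),\,(1,K\oplus Z)\big)&\text{if }C=1.\end{cases}$$
By (2), $L\le\log|\mathcal A|\le(1+2\delta)L$.

Let $R$ be any predictor. Each of $A$ and $Y$ determines $C$, and $K\oplus Z$ is uniform and independent of $(Z,R)$. Therefore
$$\Delta_{\rm sep}(R)=\tfrac12I(K;R\,|\,K\oplus Z)=\tfrac12\big(L-H(Z|R)\big),$$
$$\Delta_{\rm suff}(R)=1+\tfrac12H(G|R)+\tfrac12I(K;K\oplus Z\,|\,R)=1+\tfrac12H(G|R)+\tfrac12\big(L-H(Z|R)\big).$$

The constant predictor thus lies at $(0,\,1+\frac12H(G))$, and the identity predictor at $(\frac L2,\,1+\frac L2+\frac12H(G|U))$. By (2) and (3),
$$\overline\Phi\le1+\tfrac12(1+\delta)L.$$
Applying (1) to the identity predictor gives $I(A;Y)-I(A;X)>0$, so $\underline\Phi(\xi)\ge\xi$.

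In the Yes case, the promised $R$ has $\Delta_{\rm sep}(R)=0$ and $\Delta_{\rm suff}(R)\le1+\delta L/2$. The inequality $\Phi(\xi)\le\xi+1+\delta L/2$ then holds at both ends of the domain. By convexity, it holds throughout.

In the No case, every predictor has $\Delta_{\rm suff}(R)\ge1+\frac12(1-\delta)L$, so $\Phi\ge\overline\Phi-\delta L$.

Since $1\le\delta L$, both conclusions follow for small $\delta$. Lemma 4 completes the proof. ◀

▶ **Corollary 12.** *Fix $0<\varepsilon<\frac12$ and $c\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, neither of the following guarantees can be met on all inputs by a quasi-polynomial-time algorithm that outputs a predictor $R$:*

1. *$\Delta_{\rm suff}(R)\le\Delta^*_{\rm suff}+(\frac12-\varepsilon)\log|\mathcal A|$.*
2. *$\Delta_{\rm sep}(R)+\Delta_{\rm suff}(R)\le c\,\min_{R'}\big(\Delta_{\rm sep}(R')+\Delta_{\rm suff}(R')\big)+(\frac12-\varepsilon)\log|\mathcal A|$.*

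**Proof.** Apply Theorem 11 with parameter $\varepsilon/(3c)$. In the Yes case, either guarantee gives $\Delta_{\rm suff}(R)\le(\frac12-\frac{2\varepsilon}3)\log|\mathcal A|$. In the No case, $\Delta_{\rm suff}(R)\ge(\frac12-\frac\varepsilon3)\log|\mathcal A|$. Numerically evaluating the output distinguishes the two. ◀

Since $X$ may itself be a representation, the same limits apply to deciding how fair a given representation can be made by post-processing.

### 4.2 When the Data Determines the Protected Attribute

If $A$ is a function of $X$, the second conclusion of Corollary 12 no longer holds. In fact, it suffices to consider classifiers that output a label and reproduce the label frequencies of every group.

▶ **Theorem 13** (A factor of two with awareness)**.** *Suppose that $A$ is a function of $X$. Given a rational $\zeta>0$, one can compute, in time polynomial in $N$ and $1/\zeta$, a predictor $\hat R$ with values in $\mathcal Y$ such that*
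$$\Delta_{\rm sep}(\hat R)=\Delta_{\rm suff}(\hat R)\le\min_R\big(\Delta_{\rm sep}(R)+\Delta_{\rm suff}(R)\big)+\zeta.$$

**Proof.** Minimize $\Delta_{\rm sep}(R')$ over the predictors $R'$ with values in $\mathcal Y$ for which $(A,R')$ has the same distribution as $(A,Y)$. By (1), each such predictor has $\Delta_{\rm sep}(R')=\Delta_{\rm suff}(R')$.

The constraints are linear in $P(R'|X)$. The objective is the KL divergence between $P(a,y,r')$ and $P(a|y)P(y,r')$, which are also linear in $P(R'|X)$. So the program is convex, and it can be solved to accuracy $\zeta$ in the stated time (Appendix C).

To bound its value, we use a conditional copy, a device familiar from information inequalities [20]. Given any predictor $R$, draw $R'$ from $P(Y|A,R)$ with fresh randomness. Since $X$ determines $A$, the variable $R'$ is a predictor. The triples $(A,R,R')$ and $(A,R,Y)$ have the same distribution, so $R'$ is feasible. Moreover, $R'\perp Y\mid(A,R)$. Hence
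$$\begin{aligned}\Delta_{\rm sep}(R')&\le I(A;R|Y)+I(A;R'|Y,R)\\&\le I(A;R|Y)+I(A,Y;R'|R)\\&=I(A;R|Y)+I(A;R'|R)=\Delta_{\rm sep}(R)+\Delta_{\rm suff}(R).\qquad◀\end{aligned}$$

This algorithm allows some deviation from separation. If we insist on full separation, we cannot essentially improve on the trivial bounds $0\le\Phi(0)\le\log|\mathcal A|$.

▶ **Theorem 14** (The fully separated endpoint)**.** *Fix $0<\varepsilon<\frac12$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no quasi-polynomial-time algorithm distinguishes $\Phi(0)\le\varepsilon\log|\mathcal A|$ from $\Phi(0)\ge(1-\varepsilon)\log|\mathcal A|$, even when $A$ is a function of $X$.*

**Proof.** Given an instance of $\mathrm{Gap}_\delta$, choose a row of the following table independently of $(U,G)$, and let $X=(U,A)$.

| Probability | $A$ | $Y$ |
|---|---|---|
| $1-3/L$ | $(0,G)$ | $(0,G)$ |
| $1/L$ | $(0,G)$ | $(1,U)$ |
| $1/L$ | $(1,Z)$ | $(1,U)$ |
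| $1/L$ | $(1,Z)$ | $*$ |

Separation is automatic on the labels $(0,g)$. On the label $(1,u)$, it says that $P(R|u,a)$ is the same for every $a$ that can occur with $u$. Given this, separation on the label $*$ says that $R\perp Z$. The fully separated predictors are therefore exactly those that are generated from $U$ alone and are independent of $Z$.

For such a predictor, the row is independent of $(U,G,R)$. Since $L\le\log|\mathcal A|\le(1+2\delta)L\le2L$, we have $|H(A|R)-H(G|R)|\le4$ and $H(A|Y,R)\le6$. Thus
$$|\Delta_{\rm suff}(R)-H(G|R)|\le10.$$
It follows that $\Phi(0)\le\delta L+10$ in the Yes case and $\Phi(0)\ge(1-\delta)L-10$ in the No case. Take $\delta$ small and apply Lemma 4. ◀

### 4.3 The Tradeoff with Performance

Finally, we add the third coordinate, $I(R;Y)$. It is hard to tell whether all three criteria are nearly compatible with nearly full information about the label, or whether each bit of performance costs a bit of separation.

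▶ **Theorem 15** (The triple tradeoff)**.** *Fix $0<\varepsilon<\frac13$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no quasi-polynomial-time algorithm distinguishes the following cases, even when $A$ is a function of $X$ and $\log|\mathcal Y|\le(1+\varepsilon)\log|\mathcal A|$.*

- ***Yes:*** *some predictor has $I(R;Y)\ge(1-\varepsilon)\log|\mathcal A|$, $\Delta_{\rm ind}(R)=0$, and both $\Delta_{\rm sep}(R)$ and $\Delta_{\rm suff}(R)$ at most $\varepsilon\log|\mathcal A|$.*
- ***No:*** *every predictor has $I(R;Y)\le\min\{\Delta_{\rm ind}(R),\Delta_{\rm sep}(R)\}+\varepsilon\log|\mathcal A|$.*

**Proof.** Take $X=U$, $A=Z$ and $Y=G$, so that $\log|\mathcal A|=L$.

In the Yes case, the promised $R$ is independent of $A$ and has $H(Y|R)\le\delta L$. This gives $\Delta_{\rm suff}(R)\le\delta L$, and then $\Delta_{\rm sep}(R)\le\delta L$ by (1). By (3), $I(R;Y)\ge(1-2\delta)L$.

In the No case, every predictor satisfies
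$$I(R;Y)\le(1+\delta)L-H(Z|R)+\delta L=\Delta_{\rm ind}(R)+2\delta L.$$
By (1) and (3), $\Delta_{\rm ind}(R)\le\Delta_{\rm sep}(R)+I(A;Y)\le\Delta_{\rm sep}(R)+\delta L$. Take $\delta\le\varepsilon/3$ and apply Lemma 4. ◀

The bound in the No case is nearly attained by releasing $X$ with probability $\theta$ and a blank otherwise. That predictor has $\Delta_{\rm sep}\le\theta L$ and $I(R;Y)\ge\theta(1-2\delta)L$.

## 5 Discussion

Benger and Ligett showed that removing a protected attribute can make sufficiency statistically impossible. Theorems 11 and 13 add a computational argument against unawareness. Assuming $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, a predictor with small mutual-information deviations may exist without the attribute and still be infeasible to find. With the attribute, a comparable predictor can be found by convex programming.

Our hardness results are worst-case and need large alphabets. They make no claim about binary labels, about other divergences such as total variation, or about inputs that admit exact sufficiency.

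Three questions remain open. Our reduction takes subexponential time; do the same thresholds hold assuming only $\mathsf P\ne\mathsf{NP}$? Do they hold when $|\mathcal X|$ is polynomial in $|\mathcal A|$? And is the factor of two in Theorem 13 the best possible?

## A Proof of Lemma 7

Fix a query. The color permutations are independent, so the opened leaves carry independent, uniform pairs of distinct colors. We show that, given the view below level $j$, its symbols at level $j$ are independent and uniform subject to (4) at the opened children.

For $j=1$ this holds by construction, because the only child of an opened node is opened. For $j\ge2$, condition on all colors, all symbols below level $j-1$, and all symbols of opened nodes at level $j-1$. This determines the view below level $j$.

Let $w'$ be an unopened node at level $j-1$. Each of its symbols has $b+k$ coefficients and is constrained at no more than $b$ points, none of them in $\Omega$. By interpolation, its values at the at most $k$ distinct points $s_{j-1,i}$ are uniform and independent. Hence the values $f_{w'}(s)$, over all such $w'$ and all $s\in\Lambda_{j-1}$, are uniform and independent.

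A symbol $p_{w,s}$ of the view at level $j$ is uniform given its values at all children, and its values at unopened children are themselves uniform. It is therefore uniform given only its values at opened children. Different pairs $(w,s)$ use disjoint sets of values $f_{w'}(s)$, so these symbols are independent.

Finally, if $w$ has $o$ opened children, there are exactly $|\mathbb F|^{b+k-o}$ choices for $p_{w,s}$, regardless of the lower levels. All valid views thus have the same probability. ◀

## B Details for the Proof of Lemma 4

**Condition (2).** Replace $(U,Z,G)$ by $\kappa=\lceil n^{2/(\delta m)}\rceil$ independent copies, and $L$ by $\kappa L$. The bound on $|\mathcal G|$ and Lemma 9(1) carry over directly.

For Lemma 9(2), take any joint distribution of $U_1,\dots,U_\kappa$, and draw each $G_i$ from $U_i$ with fresh randomness. The standard telescoping identity (cf. [7]) reads
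$$H(Z_1,\dots,Z_\kappa)-H(G_1,\dots,G_\kappa)=\sum_{i=1}^\kappa\big[H(Z_i|Z_{<i},G_{>i})-H(G_i|Z_{<i},G_{>i})\big].$$
Conditioning on $(Z_{<i},G_{>i})$ changes the distribution of $U_i$ but not $P(G_i|U_i)$. Each term is therefore at most $4\eta L$, as required.

The logarithms of the new input length $N$ and of the construction time are both
$$O(\kappa n^{2/m})\le O(\kappa^{1+\delta})\le O(n^{4/(\delta m)}).$$
Hence $\kappa L\ge\max\{1/\delta,(\log N)^{1-\delta}\}$ for large $n$. From now on, $L$ denotes the new length.

**Condition (3).** If the graph is far, then $H(G)\ge(1-4\eta)L$. If it is colorable, the variable $R$ of Lemma 9(1) gives
$$H(G|U)\le H(G|R)\le\eta L,\qquad I(Z;G)\le I(Z;R)+H(G|R)\le\eta L.$$

Compute $H(G)$, $H(G|U)$ and $I(Z;G)$ to within $\eta L$, in time polynomial in $N$. If the first estimate is below $(1-5\eta)L$, the graph is colorable. If either of the other two exceeds $2\eta L$, the graph is far. In the remaining case, (3) holds because $6\eta\le\delta$, and we call the algorithm for $\mathrm{Gap}_\delta$.

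## C Solving the Program in Theorem 13

In nats, the objective is $\sum q\,\psi(p/q)$, where $\psi(x)=x\ln x$, $p=P(a,y,r')$ and $q=P(a|y)P(y,r')$. The sum ranges over the triples with $P(a,y)>0$, and terms with $q=0$ vanish. Note that $p/q\le1/P(a|y)$.

Fix a small rational $\sigma>0$. Replace $\psi$ by the maximum of its tangents at the points $\sigma(1+\sigma)^i\le1/P(a|y)$, for $i\ge0$. The number of tangents is polynomial in $N$ and $1/\sigma$.

The tangent at $x_0$ underestimates $\psi(x)$ by $x\ln(x/x_0)-x+x_0$. This is at most $\sigma x$ when $x_0\le x\le(1+\sigma)x_0$, and at most $\sigma$ when $x\le x_0=\sigma$. Rounding the slopes to rationals within $\sigma$ adds an error of at most $\sigma x$. Since $\sum p=\sum q=1$, the objective changes by at most $3\sigma$.

Each term is now a maximum of linear functions of $(p,q)$, so we obtain a linear program of polynomial size with the same feasible set. Taking $\sigma\le\zeta/10$, its solution is within $\zeta$ bits of the optimum.
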